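# DIAGONALLY COMPENSATED TWO-STAGE MULTISPLITTING METHODS WITH ARBITRARY WEIGHTS FOR HERMITIAN POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping multisplitting methods are studied for an arbitrary Hermitian positive definite matrix and arbitrary nonnegative diagonal weights adding to the identity. Each local problem is posed on the support of its weight, and a multiple of an explicit diagonal matrix is added to it. With exact local solves, the multiple 3/2 always makes the method a contraction in the energy norm, and this is optimal up to an absolute factor. A larger multiple gives convergence for any numbers of inner SOR or SSOR iterations. It depends only on the relaxation parameter and on the largest ratio of an absolute row sum to the diagonal entry. The number of outer iterations is bounded above and below in terms of one generalized eigenvalue. A related result is proved for the restricted additive Schwarz method with zero-one weights and exact solves of diagonally shifted local problems.

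**Key words.** linear systems, two-stage methods, multisplitting methods, weighting matrices, overlap, Hermitian positive definite matrix, restricted additive Schwarz, monotonicity.

**AMS subject classifications.** 65F10, 65N55.

## 1. Introduction

Suppose that $r$ processors are to solve
$$Ax=b, \tag{1.1}$$
where $A=(a_{ik})\in\mathbb C^{n\times n}$ is Hermitian positive definite. Let $E_1,\dots,E_r$ be nonzero, nonnegative diagonal matrices with $\sum_jE_j=I$. Processor $j$ is assigned the unknowns in
$$\Omega_j=\{i:(E_j)_{ii}>0\}.$$
Let $R_j$ be the restriction to $\Omega_j$, and let $A_j=R_jAR_j^T$. Given nonnegative diagonal matrices $D_j$, called the *compensation*, we form local matrices and split them:
$$P_j=A_j+D_j=B_j-C_j,\qquad 1\le j\le r. \tag{1.2}$$

**Algorithm 1 (Overlapping two-stage multisplitting).** Choose $x^{(0)}$ and numbers of inner iterations $q(l,j)\ge1$.

- For $l=0,1,2,\dots$
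  - For $j=1$ to $r$, set $y_j^{(0)}=0$ and solve, for $k=1$ to $q(l,j)$,
  $$B_jy_j^{(k)}=C_jy_j^{(k-1)}+R_j(b-Ax^{(l)}).$$
  - Set $x^{(l+1)}=x^{(l)}+\sum_jE_jR_j^Ty_j^{(q(l,j))}$.

The value $q(l,j)=\infty$ stands for an exact solve with $P_j$. This is the correction form of Algorithm 3 of Castel, Migallón and Penadés [6], for overlapping blocks. With exact solves it is a multisplitting method of O'Leary and White [14]. If also $D_j=O$, it is the weighted form of the restricted additive Schwarz (RAS) method of Cai and Sarkis [3].

For $M$-matrices, overlap and nonscalar weights are handled by nonnegativity arguments; see [10], [12], [14]. For positive definite matrices, the classical theorems assume scalar weights $E_j=\alpha_jI$ [5], [14], or a special structure [19]. Two cases are settled in [6], both for $P$-regular inner splittings and an outer splitting with positive semidefinite remainder. In the first the blocks do not overlap. In the second the weights are scalar, so that each processor computes the whole vector. The authors regard the latter as mainly of theoretical interest, and their Example 3.8 shows that it fails for general weights. The methods between these two cases, whose blocks are local but overlap, are our subject.

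Other work does not cover these methods in general. Cao [4] constructs convergent block two-stage methods by diagonally compensated reduction. The $\ell_1$ smoothers of [1] use the same diagonal as [6, §5], without overlap. Shin, Zavala and Anitescu [15] prove convergence of RAS when the overlap is large in relation to the extreme eigenvalues of the blocks. Strehlow, Ma and Scheichl [16] obtain an energy contraction by adding a sufficiently rich spectral coarse space. Krzysik, Southworth and Al Daas [13] point out that RAS itself has no natural decomposition into positive local energies, and that it can fail as a smoother.

We show that one formula for the compensation serves for all weights. Put $w_j(i)=(E_j)_{ii}^{1/2}$ and
$$\gamma_j(i)=\sum_{k=1}^n|a_{ik}|\,\big(w_j(i)-w_j(k)\big)^2,\qquad \gamma(i)=\sum_{j=1}^r\gamma_j(i),$$
$$\Gamma=\operatorname{diag}(\gamma(i)),\qquad V_j=\operatorname{diag}\Big(\gamma(i)+\frac{\gamma_j(i)}{w_j(i)^2}\Big)_{i\in\Omega_j}. \tag{1.3}$$
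Let also $\Delta=\operatorname{diag}(\sum_k|a_{ik}|)$ and $\Lambda=\max_i\Delta_{ii}/a_{ii}$.

Formula (1.3) joins the two cases of [6]. For scalar weights $V_j=O$, and without overlap $V_j$ is three times the diagonal of [6, §5]. In general, the weighted mean of the $V_j$ is at most $2\Gamma$. If the vector $(w_1(i),\dots,w_r(i))$ changes by $O(1/\delta)$ between coupled unknowns, as it can across an overlap of $\delta$ layers, then $\gamma(i)=O(\delta^{-2})\Delta_{ii}$. Where the weights are locally constant, $\gamma(i)=0$.

Our main results are as follows.

1. With exact solves and $D_j=\frac32V_j$, Algorithm 1 is an energy contraction for every $A$ and all weights (Theorem 3.1). A sufficiently small multiple of $V_j$ can fail, however wide the overlap (Theorem 3.2).
2. With $D_j=\kappa V_j$ and $\kappa\ge\kappa_0$, it is an energy contraction for all numbers $q(l,j)$ of inner SOR or SSOR iterations (Theorem 3.5). The constant $\kappa_0$ depends only on $\Lambda$ and on the relaxation parameter $\omega\in(0,2)$. It does not depend on $n$, $r$, the weights, the condition number, or the number of blocks that meet at a point.
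3. In the setting of item 2, with $q(l,j)=q$, the worst-case number of outer iterations needed to halve the error is
$$K(q)=\lambda_{\max}\big(A^{-1}(A+\Gamma+\Delta/q)\big), \tag{1.4}$$
up to factors depending only on $\Lambda$, $\omega$ and $\kappa$ (Theorem 4.2).

To our knowledge, no earlier theorem gives convergence of such local overlapping methods for all positive definite matrices, all weights and all numbers of inner iterations. The value of $\kappa_0$ produced by our proof is far too large for computation. Remark 3.6 gives an alternative with $\kappa=4$ and a local stopping test.

Several ideas are borrowed. The matrix $\Gamma$ bounds the error in the IMS localization formula [8], and conjugation by a weight is the method of Combes and Thomas [7]. Graham, Spence and Zou [11] use absorption to control commutators with a partition of unity, for a preconditioner weighted on both sides; see also [2]. Contour integrals like the one in Lemma 2.4 are standard for parabolic problems [17]. The main new tool is Lemma 2.1, which replaces the convexity argument available for scalar weights.

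The lemmas are proved in §2, and convergence in §3. In §4 we compare different numbers of inner iterations, and in §5 we evaluate the bounds for model problems.

## 2. Notation and preliminaries

We write $\succ$ and $\succeq$ for the Löwner order, $|x|$ for the Euclidean norm, and $\|x\|_G^2=x^HGx$ when $G\succeq O$. For $G\succ O$, the induced matrix norm is also written $\|\cdot\|_G$, and
$$[X]_G=\|G^{-1/2}XG^{-1/2}\|_2$$
is the least constant such that $|z^HXu|\le[X]_G\|z\|_G\|u\|_G$ for all $z,u$. Vectors indexed by $\Omega_j$ are extended by zero when necessary, and $1/\infty=0$. Throughout, $A\succ O$ and the weights are as in §1.

On $\Omega_j$ we define
$$W_j=\operatorname{diag}(w_j(i)),\qquad U_j=\operatorname{diag}\big(\gamma_j(i)/w_j(i)^2\big),\qquad \Delta_j=R_j\Delta R_j^T+D_j .$$
Thus $V_j=R_j\Gamma R_j^T+U_j$. The matrices $Z_j=W_jR_j$ satisfy $\sum_jZ_j^TZ_j=I$. For a matrix $X$ indexed by $\Omega_j$ we put $\widetilde X=W_jXW_j^{-1}$. Finally,
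$$G_j(q)=P_j+\Delta_j/q,\qquad G(q)=A+\Gamma+\Delta/q .$$

If $c_{ik}=c_{ki}\ge0$ and the $\alpha_i$ are real, then
$$\sum_{i,k}c_{ik}\alpha_i\alpha_k\le\sum_i\alpha_i^2\sum_kc_{ik}. \tag{2.1}$$
In particular, $A\preceq\Delta$ and $P_j\preceq\Delta_j$.

**Lemma 2.1.** *Let $m\ge2$ be an integer, let $u_j\in\mathbb C^{\Omega_j}$, and let $s=\sum_jZ_j^Tu_j$. Then*
$$\|s\|_A^2\le\frac m{m-1}\sum_j\|u_j\|_A^2+\frac{3m}2\sum_j\|u_j\|_\Gamma^2 .$$
*The inequality is strict unless every $u_j$ vanishes.*

*Proof.* For each $i$, consider the unit vector $w(i)=(w_j(i))_j$ and the vector $u(i)=(u_j(i))_j$ in $\mathbb C^r$. Then $s_i=w(i)^Tu(i)$, and $v(i)=u(i)-s_iw(i)$ is orthogonal to $w(i)$. Define
$$F_i=s_i\,w(i)^{\otimes m}+\sum_{t=1}^m w(i)^{\otimes(t-1)}\otimes v(i)\otimes w(i)^{\otimes(m-t)} .$$
We have $|F_i|^2=|s_i|^2+m|v(i)|^2$. Applying $A\succ O$ to each tensor coordinate gives
$$\sum_{i,k}a_{ik}F_i^HF_k\ge0, \tag{2.2}$$
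with strict inequality unless every $u_j$ vanishes.

Fix $i,k$, and put $c=w(i)^Tw(k)\in[0,1]$, $\alpha=v(i)^Hw(k)$ and $\alpha'=w(i)^Tv(k)$. Expansion of the products gives
$$F_i^HF_k=c^m\bar s_is_k+mc^{m-1}\big(\bar s_i\alpha'+\alpha s_k+v(i)^Hv(k)\big)+m(m-1)c^{m-2}\alpha\alpha' .$$
The expression in parentheses equals $u(i)^Hu(k)-c\bar s_is_k$. Hence
$$F_i^HF_k=mc^{m-1}u(i)^Hu(k)-(m-1)c^m\bar s_is_k+m(m-1)c^{m-2}\alpha\alpha' .$$
By orthogonality, $|\alpha\alpha'|\le(1-c^2)|v(i)||v(k)|$. Also $1-c^p\le p(1-c)$ for integers $p\ge1$. So $F_i^HF_k$ differs from $m\,u(i)^Hu(k)-(m-1)\bar s_is_k$ by at most
$$m(m-1)(1-c)\big(|u(i)||u(k)|+|s_i||s_k|+2|v(i)||v(k)|\big)\le3m(m-1)(1-c)|u(i)||u(k)| .$$
Since $2(1-c)=|w(i)-w(k)|^2$, (2.1) and (2.2) yield
$$0\le m\sum_j\|u_j\|_A^2-(m-1)\|s\|_A^2+\tfrac32m(m-1)\sum_j\|u_j\|_\Gamma^2 .$$
Division by $m-1$ completes the proof. ∎

**Lemma 2.2.** *For $u\in\mathbb C^{\Omega_j}$,*
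$$\operatorname{Re}u^H\widetilde A_ju\ge\|u\|_A^2-\tfrac12\|u\|_{U_j}^2 .$$
*If $\sigma\ge1$ and $G\succeq A_j+\sigma^2U_j$, then $[\widetilde A_j-A_j]_G\le2/\sigma$.*

*Proof.* All sums run over $\Omega_j$. Let $t_{ik}=\ln(w_j(i)/w_j(k))$. The Hermitian part $S_1$ of $\widetilde A_j-A_j$ has entries $a_{ik}(\cosh t_{ik}-1)$. Its skew-Hermitian part $S_2$ has entries $a_{ik}\sinh t_{ik}$. Since
$$\cosh t_{ik}-1=\frac{(w_j(i)-w_j(k))^2}{2w_j(i)w_j(k)},$$
inequality (2.1) with $\alpha_i=|u_i|/w_j(i)$ gives
$$\sum_{i,k}|a_{ik}|(\cosh t_{ik}-1)|u_i||u_k|\le\tfrac12\|u\|_{U_j}^2. \tag{2.3}$$
This proves the first assertion, and also $[S_1]_G\le1/(2\sigma^2)$.

The two matrices $(a_{ik}e^{\pm\mathrm i\sigma t_{ik}})$ are unitarily similar to $A_j$, and so are positive definite. Using $1-\cos\sigma t\le\sigma^2(\cosh t-1)$ and (2.3), we obtain
$$\Big|\sum_{i,k}a_{ik}\sin(\sigma t_{ik})\bar u_iu_k\Big|\le\sum_{i,k}a_{ik}\cos(\sigma t_{ik})\bar u_iu_k\le\|u\|_A^2+\tfrac{\sigma^2}2\|u\|_{U_j}^2 .$$
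Moreover, $|\sinh t-t|\le\cosh t-1$ and $|t-\sigma^{-1}\sin\sigma t|\le\sigma t^2/2\le\sigma(\cosh t-1)$. Another use of (2.3) gives
$$|u^HS_2u|\le\sigma^{-1}\|u\|_A^2+\big(\sigma+\tfrac12\big)\|u\|_{U_j}^2\le\Big(\frac1\sigma+\frac1{2\sigma^2}\Big)\|u\|_G^2 .$$
As $S_2$ is skew-Hermitian, the last constant bounds $[S_2]_G$. The two bounds add to at most $2/\sigma$. ∎

**Lemma 2.3.** *Let $D_j=\kappa V_j$ with $\kappa\ge1$, and let $1\le q\le\infty$. Then, for all $f\in\mathbb C^n$ and $u_j\in\mathbb C^{\Omega_j}$,*
$$\|f\|_{G(q)^{-1}}^2\le5\kappa\sum_j\|Z_jf\|_{G_j(q)^{-1}}^2,\qquad \Big\|\sum_jZ_j^Tu_j\Big\|_{G(q)}^2\le4\sum_j\|u_j\|_{G_j(q)}^2 .$$

*Proof.* The matrix $\sum_jZ_j^TA_jZ_j$ has entries $a_{ik}w(i)^Tw(k)$, so by (2.1) it is at most $A+\Gamma/2$. Also $\sum_jZ_j^TV_jZ_j\preceq2\Gamma$. Therefore
$$\sum_jZ_j^TG_j(q)Z_j\preceq A+\big(\tfrac12+4\kappa\big)\Gamma+\Delta/q\preceq5\kappa\,G(q).$$
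The first inequality follows from the Cauchy–Schwarz inequality applied to $x^Hf=\sum_j(Z_jx)^HZ_jf$. For the second, use Lemma 2.1 with $m=2$ for the term $A$, and $|s_i|\le|u(i)|$ for the two diagonal terms. ∎

The last lemma concerns the inner iteration. Its constants do not depend on the number of steps.

**Lemma 2.4.** *For each $\beta\ge1$ there is $c_1=c_1(\beta)\ge1$ with the following property. Let*
$$P\succ O,\qquad \|B\|_2\le\beta,\qquad B+B^H-P\succeq\beta^{-1}I .$$
*Let $G=P+I/q$. Let $X=\sum_{k=0}^{q-1}(I-B^{-1}P)^kB^{-1}$ if $q$ is a positive integer, and $X=P^{-1}$ if $q=\infty$. Then, for all $f$:*

(a) $2\operatorname{Re}f^HXf-\|Xf\|_P^2\ge(5\beta^3)^{-1}\|f\|_{G^{-1}}^2$.

(b) $\|Xf\|_G\le c_1\|f\|_{G^{-1}}$.

(c) *If $\|\hat B-B\|_2\le\eta$ and $[\hat P-P]_G\le\eta$, with $\eta\le1/c_1$, then the matrix $\hat X$ formed in the same way from $\hat B$ and $\hat P$ satisfies* $\|(\hat X-X)f\|_G\le c_1\eta\|f\|_{G^{-1}}$.

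*Proof.* For $q=\infty$, (a) and (b) are immediate, and (c) follows from the Neumann series if $c_1\ge2$. Let $q$ be finite.

(a) Put $u_0=0$, $g_k=f-Pu_k$, $d_k=B^{-1}g_k$ and $u_{k+1}=u_k+d_k$, so that $u_q=Xf$. Let $\Sigma=\sum_{k<q}|d_k|^2$. By telescoping,
$$2\operatorname{Re}f^Hu_q-\|u_q\|_P^2=\sum_{k<q}d_k^H(B+B^H-P)d_k\ge\Sigma/\beta .$$
Let $p$ minimize $|g_k|$ over $0\le k<q$. Then $q|g_p|^2\le\beta^2\Sigma$. For $k<p$,
$$\|u_k-u_p\|_P^2-\|u_{k+1}-u_p\|_P^2\le2|d_k|\,|g_p-g_k|\le4\beta|d_k|^2,$$
and summation gives $\|u_p\|_P^2\le4\beta\Sigma$. Since $f=g_p+Pu_p$, every $z$ satisfies
$$|z^Hf|^2\le\|z\|_G^2\big(q|g_p|^2+\|u_p\|_P^2\big).$$
Hence $\|f\|_{G^{-1}}^2\le5\beta^2\Sigma$, which proves (a).

(b), (c) Put $\Phi(\zeta)=(\zeta-1)B+P$. Expansion at infinity shows that, over a large circle,
$$X=\frac1{2\pi\mathrm i}\oint\frac{\zeta^q}{\zeta-1}\,\Phi(\zeta)^{-1}\,d\zeta. \tag{2.4}$$
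Let $a=1/(2\beta^2)$ and
$$\mathcal R=\big\{\rho e^{\mathrm i\theta}:\ |\theta|\le\pi,\ \rho\ge\exp\big(1/q-a|\theta|/(2\pi)\big)\big\}.$$
For $\zeta\in\mathcal R$ write $x=|\zeta-1|$. We have $x\ge|\theta|/\pi$, and $\rho-1\ge1/(2q)$ when $|\theta|\le1/q$. Consequently
$$1-|\zeta|\le ax/2,\qquad x\ge1/(\pi q). \tag{2.5}$$

Take a unit vector $z$, and put $\mu=z^HBz$, $\psi=z^HPz$, $\lambda=1-\psi/\mu$ and $y=|1-\lambda|$. Then $1/(2\beta)\le|\mu|\le\beta$ and
$$1-|\lambda|^2=\frac{\psi\,(2\operatorname{Re}\mu-\psi)}{|\mu|^2}\ge\frac y{\beta^2}.$$
Thus $1-|\lambda|\ge ay$. By (2.5), $|\zeta-\lambda|\ge ay-ax/2$, and clearly $|\zeta-\lambda|\ge x-y$. Adding these with factors $4/a$ and $3$ gives $11\beta^2|\zeta-\lambda|\ge x+y$. Therefore
$$|z^H\Phi(\zeta)z|=|\mu|\,|\zeta-\lambda|\ge\frac{x+\psi}{22\beta^3}.$$
With $G_\zeta=P+xI$, it follows that $\Phi$ is nonsingular on $\mathcal R$ and
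$$\|G_\zeta^{1/2}\Phi(\zeta)^{-1}G_\zeta^{1/2}\|_2\le22\beta^3. \tag{2.6}$$

By (2.5), $G\preceq\pi G_\zeta$. So $\hat\Phi(\zeta)=(\zeta-1)\hat B+\hat P$ satisfies $[\hat\Phi-\Phi]_{G_\zeta}\le(1+\pi)\eta\le5\eta$. If $220\beta^3\eta\le1$, then $\hat B$ is nonsingular, $\hat\Phi$ is nonsingular on $\mathcal R$, and
$$\|G_\zeta^{1/2}(\hat\Phi(\zeta)^{-1}-\Phi(\zeta)^{-1})G_\zeta^{1/2}\|_2\le10(22\beta^3)^2\eta. \tag{2.7}$$
Replacing $G_\zeta$ by $G$ in (2.6) and (2.7) costs a factor $\pi$.

We may now move the contour in (2.4), and in its analogue for $\hat X$, to $\partial\mathcal R$. There $|d\zeta|\le3\,d\theta$, and
$$\frac1{2\pi}\int_{\partial\mathcal R}\frac{|\zeta|^q}{|\zeta-1|}\,|d\zeta|\le\frac{3eq}2\int_{-\pi}^{\pi}e^{-aq|\theta|/(2\pi)}\,d\theta\le12\pi e\beta^2 .$$
This proves (b) and (c), with $c_1$ an absolute multiple of $\beta^8$. ∎

## 3. Convergence

The error $\epsilon^{(l)}=A^{-1}b-x^{(l)}$ of Algorithm 1 satisfies $\epsilon^{(l+1)}=T^{(l)}\epsilon^{(l)}$, where
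$$T^{(l)}=I-\sum_jE_jR_j^TX_jR_jA,\qquad X_j=\sum_{k=0}^{q(l,j)-1}(B_j^{-1}C_j)^kB_j^{-1},$$
and $X_j=P_j^{-1}$ for an exact solve. Fix $l$ and write $T=T^{(l)}$. Given $\epsilon$, put
$$f_j=Z_jA\epsilon,\qquad u_j=\widetilde X_jf_j,\qquad s=\sum_jZ_j^Tu_j .$$
Since $E_jR_j^TX_jR_j=Z_j^T\widetilde X_jZ_j$, we have $T\epsilon=\epsilon-s$ and
$$\|\epsilon\|_A^2-\|T\epsilon\|_A^2=2\operatorname{Re}\sum_ju_j^Hf_j-\|s\|_A^2. \tag{3.1}$$
Note also that $\widetilde P_j-P_j=\widetilde A_j-A_j$, because $D_j$ is diagonal. We begin with exact solves.

**Theorem 3.1.** *Let $A\succ O$, let the weights be arbitrary, and let all local solves be exact. If $D_j\succeq\frac32V_j$ for all $j$, then $\|T\|_A<1$. If $D_j=\kappa V_j$ with $\kappa\ge4$, then*
$$\|T\|_A^2\le1-\frac1{40\kappa K(\infty)} .$$

*Proof.* Here $f_j=\widetilde P_ju_j$, and Lemma 2.2 gives
$$2\operatorname{Re}u_j^Hf_j\ge2\|u_j\|_A^2+2\|u_j\|_{D_j}^2-\|u_j\|_{U_j}^2. \tag{3.2}$$
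If $D_j\succeq\frac32V_j$, the right side is at least $2\|u_j\|_A^2+3\|u_j\|_\Gamma^2$. For $\epsilon\ne0$ some $u_j$ is nonzero, so (3.1) is positive by Lemma 2.1 with $m=2$.

Now let $D_j=\kappa V_j$ with $\kappa\ge4$. Lemma 2.2 with $\sigma=2$ gives $\|f_j\|_{P_j^{-1}}\le2\|u_j\|_{P_j}$. With (3.2) this yields
$$2\operatorname{Re}u_j^Hf_j-\tfrac32\|u_j\|_A^2-\tfrac92\|u_j\|_\Gamma^2\ge\tfrac12\|u_j\|_{P_j}^2\ge\tfrac18\|f_j\|_{P_j^{-1}}^2. \tag{3.3}$$
By Lemma 2.1 with $m=3$ and Lemma 2.3, (3.1) is at least $\|A\epsilon\|_{G(\infty)^{-1}}^2/(40\kappa)$. The bound follows from $G(\infty)\preceq K(\infty)A$. ∎

The compensation cannot be omitted, or reduced by more than a constant factor, even for slowly varying weights.

**Theorem 3.2.** *There are absolute constants $c_0,C>0$ such that, for each integer $\delta\ge1$, some real matrix $A\succ O$ with $\Lambda\le C$ and three weighting matrices have the following properties.*

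(a) *$|w_j(i)-w_j(k)|\le C/\delta$ whenever $a_{ik}\ne0$.*

(b) *If $O\preceq D_j\preceq c_0(V_j+\delta^{-2}R_j\Delta R_j^T)$ for all $j$, then the iteration matrix $T$ with exact solves has a real eigenvalue greater than one.*

*Proof.* We construct an example of order three and then stretch it. Below, $C$ denotes various absolute constants. Let
$$S=\begin{bmatrix}9&6&2\\6&5&2\\2&2&1\end{bmatrix},\qquad I_1=\{1\},\quad I_2=\{2,3\},\quad I_3=\{1,2,3\}.$$
The leading minors of $S$ are $9,9,1$ and its trace is $15$, so $O\prec S\prec16I$. Let $\Pi_j^S$ be the $S$-orthogonal projection onto the vectors supported in $I_j$. For weights $E_j^S$, put $T_S=\sum_jE_j^S(I-\Pi_j^S)$. When $E_j^S$ is the $j$th coordinate projection,
$$T_S=\begin{bmatrix}0&-2/3&-2/9\\-2&0&0\\0&0&0\end{bmatrix},$$
with eigenvalues $0$ and $\pm2/\sqrt3$. Fix nearby weights, with $E_j^S$ positive exactly on $I_j$, for which $T_S$ still has a simple real eigenvalue $\lambda_0>1$.

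Take unknowns $x_0,\dots,x_\delta\in\mathbb R^3$, and let $(p,t)$ index the $p$th entry of $x_t$. Define
$$x^TAx=\sum_{t=1}^\delta|x_t-x_{t-1}|^2+\delta^{-1}x_\delta^T(16S^{-1}-I)^{-1}x_\delta .$$
Then $A\succ O$, $\Lambda\le C$ and $\Delta\preceq CI$. By the Cauchy–Schwarz inequality,
$$\sum_t|x_t|^2\le C\delta^2\|x\|_A^2. \tag{3.4}$$
The minimum of $x^TAx$ for given $x_0$ is $x_0^TSx_0/(16\delta)$.

Let $w(p,0)$ be the vector of square roots of the chosen weights at $p$. Let $w(p,t)$ be the unit vector in the direction of
$$(1-t/\delta)\,w(p,0)+(t/\delta)\,3^{-1/2}(1,1,1)^T .$$
This combination has length between $1/\sqrt2$ and $1$, and the three vectors $w(p,\delta)$ coincide. Hence (a) holds. Moreover, $w_j(p,t)\ge t/(\sqrt3\,\delta)$, and $w_j(p,t)\ge1/C$ if $p\in I_j$. The set $\Omega_j$ omits exactly the indices $(p,0)$ with $p\notin I_j$.

The entry of $V_j+\delta^{-2}R_j\Delta R_j^T$ at $(p,t)$ is therefore at most $C/\delta^2$ if $p\in I_j$, and at most $C/t^2$ otherwise. In the first case we use (3.4). In the second we use Hardy's inequality, $\sum_{t\ge1}z_t^2/t^2\le4\sum_{t\ge1}(z_t-z_{t-1})^2$ for $z_0=0$. Under the hypothesis of (b), this gives $D_j\preceq Cc_0A_j$. Also $\|E_j\|_A\le C$, by (a) and (3.4). If $T_0$ denotes the iteration matrix without compensation, then
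$$\|T_0\|_A\le C,\qquad \|T-T_0\|_A=\Big\|\sum_jE_jR_j^T(A_j^{-1}-P_j^{-1})R_jA\Big\|_A\le Cc_0 .$$

Now $T_0=\sum_jE_j(I-\Pi_j)$, where $\Pi_j$ is the $A$-orthogonal projection onto the vectors supported in $\Omega_j$. It annihilates every $x$ with $x_0=0$. By the minimum computed above, $(T_0x)_0=T_Sx_0$. Thus $\lambda_0$ is a simple eigenvalue of $T_0$, and $T_0$ is annihilated by the fixed polynomial $\chi(\zeta)=\zeta\det(\zeta I-T_S)$.

Fix a closed disc centered at $\lambda_0$, contained in $\operatorname{Re}\zeta>1$, and containing no other zero of $\chi$. The matrix $\chi(\zeta)(\zeta I-T_0)^{-1}$ is a fixed polynomial in $\zeta$ and $T_0$. Hence $\|(\zeta I-T_0)^{-1}\|_A\le C$ on the boundary of the disc, uniformly in $\delta$. If $c_0$ is small, no matrix on the segment from $T_0$ to $T$ has an eigenvalue on that boundary. So $T$ has exactly one eigenvalue in the disc, and it is real because $T$ is real. ∎

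In this example damping does not help, since $(1-\omega)I+\omega T$ has an eigenvalue greater than one for every $\omega>0$.

We turn to inner iterations. The first two conditions below are a quantitative form of $P$-regularity. The third says that $B_j$ nearly commutes with the weight.

**Definition 3.3.** Let $\beta\ge1$. The splitting $P_j=B_j-C_j$ is *$\beta$-regular* if
$$B_j^H+C_j\succeq\beta^{-1}\Delta_j,\qquad [B_j]_{\Delta_j}\le\beta,\qquad [\widetilde B_j-B_j]_{\Delta_j}\le\beta\,[U_j]_{\Delta_j}^{1/2}.$$

**Lemma 3.4.** *Let $D_j\succeq V_j$. The $\ell_1$-Jacobi splitting $B_j=\Delta_j$ is $1$-regular. The SOR and SSOR splittings of $P_j$ with $0<\omega<2$, in any ordering, are $\beta$-regular with $\beta$ depending only on $\omega$ and $\Lambda$.*

*Proof.* The first assertion follows from $P_j\preceq\Delta_j$. Write $P_j=\Theta-L-L^H$, with $\Theta$ diagonal and $L$ strictly lower triangular in the chosen ordering. Then $\Delta_j/\Lambda\preceq\Theta\preceq\Delta_j$.

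For SOR, $B_j=F=\Theta/\omega-L$. We have $[F]_{\Delta_j}\le1+1/\omega$ and
$$N:=F+F^H-P_j=\frac{2-\omega}{\omega}\,\Theta\succeq\frac{2-\omega}{\omega\Lambda}\,\Delta_j .$$
The Cauchy–Schwarz inequality gives
$$\sum_{i,k\in\Omega_j}|a_{ik}|\,|z_i|\,\frac{|w_j(i)-w_j(k)|}{w_j(k)}\,|u_k|\le\|z\|_{\Delta_j}\|u\|_{U_j}.$$
So conjugation by $W_j$ changes each of $F$ and $F^H$ by at most $[U_j]_{\Delta_j}^{1/2}\le1$ in the norm $[\cdot]_{\Delta_j}$. This settles SOR.

For SSOR, $B_j=FN^{-1}F^H$, and
$$2B_j-P_j=\tfrac12N+2\big(F-\tfrac12N\big)N^{-1}\big(F-\tfrac12N\big)^H\succeq\tfrac12N .$$
The other two conditions follow from the bounds for $F$ and $F^H$, because $N$ commutes with $W_j$. ∎

**Theorem 3.5.** *For each $\beta\ge1$ there is $\kappa_0=\kappa_0(\beta)\ge1$ with the following property. Let $A\succ O$, let the weights be arbitrary, let $D_j\succeq\kappa_0V_j$, and let the inner splittings be $\beta$-regular. Then, for all $q(l,j)\in\{1,2,\dots,\infty\}$ and all $\epsilon$,*
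$$\|\epsilon\|_A^2-\|T^{(l)}\epsilon\|_A^2\ge\frac1{10\beta^3}\sum_j\|Z_jA\epsilon\|_{G_j(q(l,j))^{-1}}^2. \tag{3.5}$$
*In particular $\sup_l\|T^{(l)}\|_A<1$, and Algorithm 1 converges to the solution of (1.1) from every initial vector.*

*Proof.* Write $G_j=G_j(q(l,j))$, $\phi_j=\|f_j\|_{G_j^{-1}}$ and $\eta=2\beta/\sqrt{\kappa_0}$. We have $G_j\succeq A_j+\kappa_0U_j$ and $\Delta_j\succeq\kappa_0U_j$. Lemma 2.2 and Definition 3.3 therefore give
$$[\widetilde P_j-P_j]_{G_j}\le\eta,\qquad[\widetilde B_j-B_j]_{\Delta_j}\le\eta .$$
The matrix $\widetilde X_j$ is formed from $\widetilde B_j,\widetilde P_j$ as $X_j$ is from $B_j,P_j$. Suppose that $\eta\le1/c_1$. After congruence by $\Delta_j^{-1/2}$, Lemma 2.4 applies and yields
$$\|X_jf_j\|_{G_j}\le c_1\phi_j,\qquad\|u_j-X_jf_j\|_{G_j}\le c_1\eta\phi_j,\qquad\|u_j\|_{G_j}\le2c_1\phi_j. \tag{3.6}$$
Replacing $X_jf_j$ by $u_j$ changes the left side of Lemma 2.4(a) by at most $(2c_1+3c_1^2)\eta\phi_j^2$. Hence
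$$2\operatorname{Re}u_j^Hf_j-\|u_j\|_{P_j}^2\ge\Big(\frac1{5\beta^3}-5c_1^2\eta\Big)\phi_j^2 .$$
If $\kappa_0\ge3m/2$, Lemma 2.1 gives $\|s\|_A^2\le\frac m{m-1}\sum_j\|u_j\|_{P_j}^2$. By (3.1) and (3.6),
$$\|\epsilon\|_A^2-\|T^{(l)}\epsilon\|_A^2\ge\Big(\frac1{5\beta^3}-5c_1^2\eta-\frac{4c_1^2}{m-1}\Big)\sum_j\phi_j^2 .$$
Choose an integer $m\ge1+80\beta^3c_1^2$. Then choose $\kappa_0\ge3m/2$ so large that $\eta\le1/(100\beta^3c_1^2)$. Both choices depend only on $\beta$, and they give (3.5).

Finally, $G_j\preceq2\Delta_j$, and $\sum_jZ_j^T\Delta_j^{-1}Z_j$ is positive definite and independent of $l$. So the contraction is uniform in $l$. ∎

By Lemma 3.4, $\kappa_0$ is an absolute constant for $\ell_1$-Jacobi inner iterations. For Gauss–Seidel it depends only on $\Lambda$.

**Remark 3.6.** The large constant $\kappa_0$ can be avoided if each processor chooses its own number of inner iterations. Take $D_j=4V_j$ and any convergent inner method. Let processor $j$ stop at an iterate $y$ for which $u=W_jy$ satisfies
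$$2\operatorname{Re}u^Hf_j-\tfrac32\|u\|_A^2-\tfrac92\|u\|_\Gamma^2\ge\tfrac1{16}\|f_j\|_{\Delta_j^{-1}}^2 .$$
This test needs no communication. If $f_j=0$, it is met by $y=0$. Otherwise it is met after finitely many steps, by (3.3) and $P_j\preceq\Delta_j$. Then (3.1) and Lemma 2.1 with $m=3$ show that the outer iteration converges linearly.

We close this section with the original RAS method [3], whose blocks are larger than the supports of the weights. For the next theorem only, the setting is as follows.

Let the $E_j$ be the zero-one matrices of a partition $J_1,\dots,J_r$ of the indices. Let $d_j(i)$ be the distance from $i$ to $J_j$ in the graph of $A$. For an integer $\delta\ge1$, take $\Omega_j=\{i:d_j(i)\le\delta\}$. Let $\nu\ge1$ bound, for every $i$, the number of $j$ with $d_j(i)=\delta+1$. Let $\Delta'$ be the diagonal matrix that agrees with $\Delta$ at those $i$ with $1\le d_j(i)\le\delta+1$ for some $j$, and vanishes elsewhere.

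**Theorem 3.7.** *In this setting, let $A\succ O$ and*
$$\tau=\delta^{-1}\ln(7\sqrt\nu\,\delta^3),\qquad\eta=2(\cosh\tau-1),\qquad P=A+\eta\Delta' .$$
*With $P_j=R_jPR_j^T$ and exact solves, $A-T^HAT\succeq\frac34AP^{-1}A$. In particular $\|T\|_A<1$.*

When $\tau\le1$, the shift satisfies $\eta\le2\delta^{-2}\ln^2(7\sqrt\nu\,\delta^3)$.

*Proof.* Let $X=\sum_jE_jR_j^TP_j^{-1}R_j$. For any $x$,
$$(I-XP)x=\sum_jE_jg_j,\qquad\text{where}\quad P_jg_j=-R_jA(I-R_j^TR_j)x .$$
The right side of the last equation is supported where $d_j=\delta$. It involves only those $x_k$ with $d_j(k)=\delta+1$. Let $\xi_j^2$ be the sum of $\Delta_{kk}|x_k|^2$ over these $k$. Then $\sum_j\xi_j^2\le\nu\eta^{-1}\|x\|_P^2$.

Put $Y_j=\operatorname{diag}(e^{\tau(\delta-d_j(i))})_{i\in\Omega_j}$ and $v_j=Y_jg_j$. If $i,k\in\Omega_j$ are adjacent and $d_j(i)\ne d_j(k)$, then $\Delta'$ agrees with $\Delta$ at both. (When $d_j(i)=0$, the index $i$ has distance one from the part containing $k$.) By (2.1),
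$$\operatorname{Re}v_j^HY_jP_jY_j^{-1}v_j\ge\|v_j\|_P^2-(\cosh\tau-1)\|v_j\|_{\Delta'}^2\ge\tfrac12\|v_j\|_P^2 .$$
The left side equals $\operatorname{Re}v_j^HP_jg_j$, which is at most $\|v_j\|_{\Delta'}\xi_j$. Hence $\|v_j\|_P^2\le4\xi_j^2/\eta$.

Estimating the entries of $A$ between different parts by (2.1), we get
$$\Big\|\sum_jE_jv_j\Big\|_P^2\le\sum_j\big(\|E_jv_j\|_P^2+\|v_j\|_{\Delta'}^2\big),$$
$$\|E_jv_j\|_P^2+\|(I-E_j)v_j\|_P^2\le\|v_j\|_P^2+\|v_j\|_{\Delta'}^2 .$$
Since $E_jg_j=e^{-\tau\delta}E_jv_j$ and $\eta\ge\tau^2\ge\delta^{-2}$, it follows that
$$\|I-XP\|_P^2\le e^{-2\tau\delta}\Big(1+\frac2\eta\Big)\frac{4\nu}{\eta^2}\le\frac{12}{49}<\frac14 .$$
Thus $X+X^H-X^HPX\succeq\frac34P^{-1}$. The result follows from $A\preceq P$ and the identity $A-T^HAT=A(X+X^H-X^HAX)A$. ∎

## 4. Monotonicity

It is proved in [6, §4] that more inner iterations decrease the spectral radius, for Hermitian inner splittings with positive definite remainder and for disjoint blocks or scalar weights. For general weights and non-Hermitian inner splittings, we obtain a comparison of energy decreases, up to a constant factor.

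**Theorem 4.1.** *Assume the hypotheses of Theorem 3.5. Let $T_1$ and $T_2$ be the iteration matrices for $q_1(j)$ and $q_2(j)$ inner iterations, where $q_1(j)\ge q_2(j)$ for all $j$. Then*
$$A-T_1^HAT_1\succeq\frac1{40\beta^3c_1}\,(A-T_2^HAT_2).$$

*Proof.* By (3.1) and (3.6),
$$\|\epsilon\|_A^2-\|T_2\epsilon\|_A^2\le4c_1\sum_j\|f_j\|_{G_j(q_2(j))^{-1}}^2 .$$
Since $G_j(q)^{-1}$ increases with $q$, the result follows from (3.5) for $T_1$. ∎

The next theorem determines the order of the number of outer iterations in terms of (1.4).

**Theorem 4.2.** *Let $A\succ O$, let the weights be arbitrary, let $D_j=\kappa V_j$ with $\kappa\ge\kappa_0(\beta)$, and let the inner splittings be $\beta$-regular. Suppose that $1\le q_-\le q(l,j)\le q_+\le\infty$. Then*
$$\|T^{(l)}\|_A^2\le1-\frac1{50\beta^3\kappa K(q_-)}. \tag{4.1}$$
*The least $N$ such that $\|T^{(N-1)}\cdots T^{(0)}\|_A\le\frac12$ satisfies*
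$$\frac{K(q_+)}{640\beta^3c_1^2}\le N\le71\beta^3\kappa\,K(q_-).$$

*Proof.* By (3.5) and Lemma 2.3,
$$\|\epsilon\|_A^2-\|T^{(l)}\epsilon\|_A^2\ge\frac1{50\beta^3\kappa}\,\|A\epsilon\|_{G(q_-)^{-1}}^2. \tag{4.2}$$
This gives (4.1). The upper bound for $N$ follows because $50\ln4<70$.

For the lower bound, write $G=G(q_+)$ and $K=K(q_+)$. Take $\epsilon^{(0)}=v$, where $Gv=KAv$ and $\|v\|_A=1$. Then $\|Av\|_{G^{-1}}^2=1/K$. Let $s^{(l)}=\epsilon^{(l)}-\epsilon^{(l+1)}$. Since $G_j(q_+)\preceq G_j(q(l,j))$, Lemma 2.3, (3.6) and (3.5) give
$$\|s^{(l)}\|_G^2\le16c_1^2\sum_j\phi_j^2\le160\beta^3c_1^2\big(\|\epsilon^{(l)}\|_A^2-\|\epsilon^{(l+1)}\|_A^2\big).$$
The differences on the right add to at most one. Therefore
$$\frac12\le|v^HA(v-\epsilon^{(N)})|\le K^{-1/2}\sum_{l<N}\|s^{(l)}\|_G\le\Big(\frac{160\beta^3c_1^2N}{K}\Big)^{1/2},$$
which is the lower bound. ∎

The number $K(q)$ lies between the largest of
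$$1,\qquad\lambda_{\max}(A^{-1}\Gamma),\qquad\lambda_{\max}(A^{-1}\Delta)/q$$
and their sum. So, for fixed $\beta$ and $\kappa$, the number of outer iterations of the stationary method decreases like $1/q$ until $q$ reaches
$$q_*=\frac{\lambda_{\max}(A^{-1}\Delta)}{1+\lambda_{\max}(A^{-1}\Gamma)} .$$
No sequence $q(l,j)$ halves the worst-case error in fewer outer iterations than the constant choice $\lceil q_*\rceil$, apart from a factor depending on $\beta$ and $\kappa$.

## 5. Model problems

The estimates in this section are analytical; we report no computations. The hypotheses of Theorem 4.2 are assumed, with $q(l,j)=q$.

Consider first the five-point Laplacian on a $J\times J$ grid, one of the test problems of [6]. Here $\Lambda\le2$. Divide the grid into $r\ge2$ horizontal strips, joined by $r-1$ disjoint groups of $\delta+1$ consecutive rows. In the $j$th group let
$$(w_j,w_{j+1})=\Big(\cos\frac{\pi t}{2\delta},\ \sin\frac{\pi t}{2\delta}\Big),\qquad t=0,\dots,\delta .$$
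Outside the groups, the weight of the strip is one. The case $\delta=1$ has no overlap.

We have $\gamma(i)\le\pi^2/(2\delta^2)$ in the groups, and $\gamma(i)=0$ elsewhere. By the Cauchy–Schwarz inequality along the columns, the sum of $|x_i|^2$ over one row is at most $J\|x\|_A^2$. Also $\Delta\preceq8I$ and $\lambda_{\min}(A)\ge8/(J+1)^2$. Hence
$$K(q)\le1+\frac{\pi^2(r-1)J}{\delta}+\frac{(J+1)^2}{q}.$$
The overlap divides the term due to the interfaces by $\delta$.

The dependence on the number of processors can be removed by a coarse correction. The argument is the usual one based on a weak approximation property; see, e.g., [13, §2].

**Corollary 5.1.** *Let $\mathcal V_0$ be a proper subspace of $\mathbb C^n$, with $A$-orthogonal projection $\Pi_0$. Suppose that $\min_{z\in\mathcal V_0}\|x-z\|_{G(q)}^2\le K_0\|x\|_A^2$ for all $x$. Then*
$$\|T(I-\Pi_0)\|_A^2\le1-\frac1{50\beta^3\kappa K_0}.$$

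*Proof.* If $\Pi_0\epsilon=0$, then for every $z\in\mathcal V_0$,
$$\|\epsilon\|_A^2=(\epsilon-z)^HA\epsilon\le\|\epsilon-z\|_{G(q)}\|A\epsilon\|_{G(q)^{-1}} .$$
So $\|A\epsilon\|_{G(q)^{-1}}^2\ge\|\epsilon\|_A^2/K_0$, and (4.2) applies. ∎

As an application, take a symmetric second-order form with bounded coefficients that is coercive on $H_0^1$. Systems such as linear elasticity are allowed. Discretize it by Lagrange elements of fixed degree on a quasi-uniform mesh of size $h$, which refines a quasi-uniform simplicial mesh of size $H$. Let $\mathcal V_0$ be the coarse piecewise linear space, and let $1\le\delta\le H/h$. Suppose that $|w(i)-w(k)|\le C/\delta$ whenever $a_{ik}\ne0$, and that $\gamma$ vanishes outside a layer of width $C\delta h$ around the boundaries of the coarse elements.

If $x$ represents the function $v$, scaling gives
$$\|x\|_\Delta^2\le Ch^{-2}\|v\|_{L^2}^2,\qquad\|x\|_\Gamma^2\le C(\delta h)^{-2}\|v\|_{L^2(\mathcal L)}^2,$$
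where $\mathcal L$ is that layer enlarged by one element. We use two standard estimates; see [9] and [18, Chapter 3]. First,
$$\|v\|_{L^2(\mathcal L)}^2\le C\delta h\big(H|v|_{H^1}^2+H^{-1}\|v\|_{L^2}^2\big).$$
Second, some $v_0\in\mathcal V_0$ satisfies $H^{-1}\|v-v_0\|_{L^2}+|v-v_0|_{H^1}\le C|v|_{H^1}$. Applying the first estimate to $v-v_0$, we may take
$$K_0=C\Big(1+\frac H{\delta h}+\frac{H^2}{qh^2}\Big),$$
with $C$ independent of $h$, $H$, $\delta$ and $q$. The first two terms are the condition number bound of Dryja and Widlund [9] for additive Schwarz. Here they govern an undamped, compensated two-stage iteration, with no assumption on the signs of the entries of $A$. Any number $q\ge\delta H/h$ of inner Gauss–Seidel sweeps attains that order.
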